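# OPTIMAL GLOBAL RATES OF CONVERGENCE FOR CONVEX CLASSES OF REGRESSION FUNCTIONS UNDER ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

We study the minimax $L_2$ risk of random design regression when the design distribution is arbitrary and unknown. The regression function belongs to a convex, pointwise measurable class $\mathcal F$. Let $\tau_k$ be the supremum of the side lengths of cubes contained in the sets $\{(f(x_1),\dots,f(x_k)):f\in\mathcal F\}$, and assume $\tau_1<\infty$.

For sub-Gaussian noise of level $\sigma\ge\tau_1$ we show that the minimax risk equals
$$\max_{k\le n}\ \min\{\tau_k^2,\ \sigma^2k/n\}$$
up to universal constant factors. For smaller noise a second term appears. For bounded noise of any level, zero included, we determine the sum of the minimax risk and $\tau_1^2/n$ up to a factor of order $\log^*n$.

The main tool is a theorem on convex classes: their local metric entropy, maximized over all designs, is equivalent to their fat-shattering dimension, without a logarithmic factor or a growth condition.

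*AMS subject classifications.* Primary 62G08; secondary 62C20, 52A23.

*Key words and phrases.* Regression estimate, minimax risk, arbitrary design, convex class, local entropy, fat-shattering dimension.

## 1 Introduction

**1.1 Scope of this article.** Kohler (2000) studied how to attain the optimal rate of Stone (1982) for Sobolev classes when the design is only assumed to be bounded. He asked for a theory of rates that does not rely on regularity of the design. The basic question in such a theory is the following. Given a class of regression functions, what is its optimal rate if the design may be anything? We answer this question for convex classes. These include all balls of smoothness norms, the usual shape constraints, and their intersections.

**1.2 The model.** Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., where $X$ takes values in a measurable space $\mathcal X$ and $Y$ is real. Write $\mu$ for the law of $X$ and $m(x)=E(Y|X=x)$. The risk of an estimate $m_n$ is
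$$E\int|m_n(x)-m(x)|^2\mu(dx).\tag{1}$$
The noise $\xi=Y-m(X)$ is *sub-Gaussian of level* $\sigma\ge0$ if $E(e^{\lambda\xi}|X)\le e^{\lambda^2\sigma^2/2}$ a.s. for all real $\lambda$. It is *bounded of level* $\sigma$ if $|\xi|\le\sigma$ a.s. Its law may depend on $X$ and $m$.

Let $R_n(\mathcal F,\sigma)$ be the infimum over all estimates of the supremum of (1) over all $\mu$, all $m\in\mathcal F$ and all sub-Gaussian noise of level $\sigma$. Define $R_n^b(\mathcal F,\sigma)$ in the same way with bounded noise. Hoeffding's lemma gives $R_n^b\le R_n$.

**1.3 Designs with finite support.** Lemma 4 of Kohler (2000) deals with a design that has finitely many atoms, at which the responses are simply averaged. The risk bound in its proof has two terms. One is the number of atoms divided by $n$, and the other is the mass of the atoms missed by the sample.

Such designs also give lower bounds, provided that the values of $m$ at the atoms can be varied independently within intervals. We show that for convex classes these elementary problems essentially determine the minimax risk. A comparable principle for the Gaussian sequence model is due to Donoho, Liu and MacGibbon (1990). It requires an orthosymmetric and quadratically convex parameter set.

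**1.4 Known design.** For a known design the minimax risk is governed by local metric entropy. This goes back to Le Cam (1973) and Birgé (1983). Characterizations for convex and star-shaped classes were given by Neykov (2023), Prasadan and Neykov (2025) and Li and Neykov (2026). The random design estimates in these papers use the $L_2(\mu)$ norm or an equivalent norm.

**1.5 Unknown design.** The closest general results for unknown design are those of Rakhlin, Sridharan and Tsybakov (2017). They are stated in terms of global empirical entropy and give the rate $n^{-2/(2+p)}$ for entropy of order $\epsilon^{-p}$. Global entropy loses logarithmic factors for small classes, already for finite-dimensional ones.

**1.6 Entropy and combinatorial dimension.** Let $d(t)$ be the fat-shattering dimension of Kearns and Schapire (1994). Mendelson and Vershynin (2003) bounded the $L_2(\mu)$ entropy of a class of functions bounded by one by $Cd(c\epsilon)\log(2/\epsilon)$. Rudelson and Vershynin (2006) removed the logarithm under a growth condition of the form $d(at)\le d(t)/2$. For general classes some logarithmic loss remains even after localization to a ball of radius $2\epsilon$ (see Remark 4).

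**1.7 Small noise.** For noiseless binary responses, Haussler, Littlestone and Warmuth (1994) obtained the optimal order of the risk from the one-inclusion graph. Bartlett and Long (1998) extended their method to real-valued functions, using the fat-shattering dimension at a single scale. Attias et al. (2023) characterized noiseless learnability by a dimension defined through orientations of one-inclusion graphs. Srebro, Sridharan and Tewari (2010) gave upper bounds, with logarithmic factors, which improve as the noise decreases. See Qian and Xu (2026) for recent leave-one-out bounds.

**1.8 Main result in this article.** For convex, pointwise measurable $\mathcal F$ and $\sigma\ge\tau_1$ we prove
$$R_n(\mathcal F,\sigma)\asymp\max_{k\le n}\min\{\tau_k^2,\sigma^2k/n\}$$
with universal constants. The optimal rate can therefore be found by solving an interpolation problem. Theorem 1 gives upper and lower bounds for all $\sigma\ge0$.

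**1.9 What is new in this article?** The formula holds for every $n$, has no logarithmic gap, and needs no condition on the decay of $\tau_k$. It rests on Theorem 2, which removes both the logarithm and the growth condition of Section 1.6 for the local entropy of convex classes. The bounds for small noise rest on leave-one-out inequalities that treat all scales together.

For small noise the result falls short of an exact formula. The term caused by unobserved atoms has a gap of order $\log^*n$ for bounded noise, and of order at most $\log n$ for sub-Gaussian noise. The upper bounds also contain $\tau_1^2/n$, which is not always a lower bound.

**1.10 Notation.** The letters $c$ and $C$ denote positive universal constants, whose values may change from line to line. We write $|\cdot|$ for the Euclidean norm and for cardinality, and $y_{-i}$ for a vector $y$ without its $i$th coordinate. Truncation is denoted by $T_bu=\max\{-b,\min\{u,b\}\}$. Entropy and mutual information of random variables are denoted by $H(\cdot)$ and $I(\cdot\,;\cdot)$. The number $\log^*n$ is the least $j\ge1$ such that the $j$-fold iterated natural logarithm of $n$ is at most one.

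**1.11 Outline.** Section 2 contains the definitions and Section 3 the results. In Section 4 we derive Theorem 1 from three lemmas. Theorem 2 is proved in Section 5, and the three lemmas in Sections 6, 7 and 8. The appendix contains a packing bound.

## 2 Definition of the box numbers

Let $\mathcal F$ be a nonempty convex class of real functions on $\mathcal X$. It has a *box with sides* $t_1,\dots,t_k\ge0$ if there are distinct points $x_1,\dots,x_k$ and real numbers $a_1,\dots,a_k$ such that
$$\prod_{i=1}^k[a_i,a_i+t_i]\subseteq\{(f(x_1),\dots,f(x_k)):f\in\mathcal F\}.\tag{2}$$

A class *shatters* $x_1,\dots,x_k$ with levels $a_i$ and gaps $t_i>0$ if for each $u\in\{0,1\}^k$ it contains an $f$ with $f(x_i)\le a_i$ when $u_i=0$ and $f(x_i)\ge a_i+t_i$ when $u_i=1$. For convex classes this is equivalent to (2). Indeed, convex combinations of two functions whose patterns differ only at $x_1$ take every value in $[a_1,a_1+t_1]$ at $x_1$ and keep the other inequalities. One then repeats the argument at $x_2,\dots,x_k$.

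With $\sup\emptyset=0$, set
$$\tau_k=\sup\{t:\mathcal F\text{ has a box with }k\text{ sides equal to }t\},$$
$$d(t)=\sup\{k:\mathcal F\text{ has a box with }k\text{ sides equal to }t\}.$$
Thus $\tau_k$ is nonincreasing, $\tau_1=\sup_{f,g\in\mathcal F}\|f-g\|_\infty$, and $d$ is the fat-shattering dimension. Further put
$$\rho_n(\sigma)=\max_{1\le k\le n}\min\Big\{\tau_k^2,\frac{\sigma^2k}{n}\Big\},\qquad S_n=\sum_{k=1}^n\tau_k^2,$$
$$V_n=\sup\Big\{\sum_{i=1}^kt_i^2:\ \mathcal F\text{ has a box with sides }t_1,\dots,t_k,\ \ 2\le k\le n+1\Big\}.$$

We regard a convex set $K\subseteq\mathbb R^N$ as a class of functions on $\{1,\dots,N\}$ and then write $\tau_k(K)$.

A class is *pointwise measurable* if its members are measurable and it has a countable subclass $\mathcal F_0$ such that each member is the pointwise limit of a sequence in $\mathcal F_0$. Every class of continuous functions on a Euclidean space has this property.

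## 3 Main results

**Theorem 1** *Let $\mathcal F$ be convex and pointwise measurable, with $\tau_1<\infty$. For all $n\ge1$ and $\sigma\ge0$,*
$$c\Big(\rho_n(\sigma)+\frac{V_n}n\Big)\le R_n^b(\mathcal F,\sigma)\le R_n(\mathcal F,\sigma)\le C\Big(\rho_n(\sigma)+\frac{S_n}n\Big)\tag{3}$$
*and*
$$R_n^b(\mathcal F,\sigma)\le C\Big(\rho_n(\sigma)+\frac{V_n+\tau_1^2}{n}\,\log^*n\Big).\tag{4}$$
*If $\sigma\ge\tau_1$, then*
$$c\,\rho_n(\sigma)\le R_n^b(\mathcal F,\sigma)\le R_n(\mathcal F,\sigma)\le C\rho_n(\sigma).\tag{5}$$
*The lower bounds hold already for a suitable known design with at most $n+1$ atoms. They also hold for $N(0,\sigma^2)$ noise.*

For the second result, let $D(\epsilon)$ be the supremum of $\log M$ over all probability measures $\mu$ and all $f_1,\dots,f_M\in\mathcal F$ that lie in an $L_2(\mu)$ ball of radius $2\epsilon$ and have pairwise $L_2(\mu)$ distances at least $\epsilon$.

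**Theorem 2** *For every convex class of measurable functions and every $\epsilon>0$,*
$$\tfrac18\,d(2\epsilon)\le D(\epsilon)\le C\,d(c\epsilon).$$

**Remark 1.** Suppose that the functions in $\mathcal F$ are bounded by $L/2$, and consider all distributions with $m\in\mathcal F$ and $|Y|\le L$. This model lies between the models with bounded noise of levels $L/2$ and $3L/2$. By Theorem 1 its minimax risk is of order $\rho_n(L)$.

**Remark 2.** We have $k\tau_k^2\le V_n$ for $2\le k\le n+1$, so $S_n\le\tau_1^2+V_n\log n$. If $\tau_k\asymp k^{-\alpha}$ with $\alpha\ne1/2$, then $S_n=O(V_n)$, and (3) is sharp uniformly in $\sigma\ge0$.

If all functions in $\mathcal F$ agree at some point, then $\tau_1^2\le V_n$, and $\tau_1^2$ can be dropped from (4). The constant functions with values in $[0,1]$, observed without noise, show that $\tau_1^2/n$ is not a lower bound in general.

**Remark 3.** Let $p\ge1$ be an integer, and let $\mathcal F$ be the Sobolev class on $[0,1]$ given by $\|f\|_\infty\le1$ and $\int|f^{(p)}|^2\le1$. Disjoint bumps give $\tau_k\ge c_pk^{-p}$.

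Conversely, by symmetry a box with sides $t$ can be centered at zero, so some $f\in\mathcal F$ takes the values $\pm t/2$ alternately. The $p$th divided difference shows that $\int|f^{(p)}|^2\ge c_pt^2h^{1-2p}$ over any interval of length $h$ spanned by $p+1$ consecutive points. Summing over such intervals gives $\tau_k\le C_pk^{-p}$. Hence
$$R_n(\mathcal F,\sigma)\asymp(\sigma^2/n)^{2p/(2p+1)}+1/n\qquad(0\le\sigma\le1),$$
with constants depending only on $p$.

**Remark 4.** Convexity is needed in both theorems. The indicators of single points of $\mathbb N$ shatter only one point. For the uniform design on $M$ points, however, they contain $M$ equidistant functions. Taking $M$ to be a large multiple of $n/\log n$, Fano's inequality gives a risk of order at least $(\log n)/n$ for standard normal noise.

**Remark 5.** Applying Theorem 2 at the scales $2^j\epsilon$ bounds the global $L_2(\mu)$ entropy of a bounded convex class by $C\sum_{j\ge0}d(c2^j\epsilon)$. For such classes this contains both bounds quoted in Section 1.6.

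**Remark 6.** The estimate in Theorem 1 depends on $\mathcal F$, on $\sigma$ and on the noise class, but not on $\mu$. It is obtained from a minimax theorem, and no claim is made about its computation. We do not know whether $\log^*n$ can be removed from (4).

## 4 Proof of Theorem 1

**The lower bounds.** Take a box with $2\le k\le n+1$ sides, of which $t_k$ is the smallest. Give mass $1/(2n)$ to each of $x_1,\dots,x_{k-1}$ and the remaining mass to $x_k$. Fix $m(x_k)=a_k$, and choose $m(x_i)\in\{a_i,a_i+t_i\}$ for $i<k$ by independent fair coins. Use any fixed admissible noise law.

Each $x_i$ with $i<k$ is missed by the sample with probability at least $1/2$. In that case the data carry no information about its coin. The Bayes risk is therefore at least
$$\sum_{i<k}\frac1{2n}\cdot\frac12\cdot\frac{t_i^2}4\ \ge\ \frac1{32n}\sum_{i\le k}t_i^2 .$$

Next let $\sigma>0$, $k\le n$, $0<t<\tau_k$ and $t^2\le\sigma^2k/(4n)$. Take the uniform design on the points of a box with $k$ sides $t$, and the uniform prior on its vertices. Let the noise density $g$ be that of $N(0,\sigma^2)$, or let it be $\sigma^{-1}\cos^2(\pi y/(2\sigma))$ on $[-\sigma,\sigma]$. In both cases $\int((\sqrt g)')^2\le\pi^2/(4\sigma^2)$.

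The sample laws $P,P'$ of two adjacent vertices thus have Hellinger affinity at least
$$\Big(1-\frac{\pi^2t^2}{8k\sigma^2}\Big)^n\ge\frac12.$$
Hence $\int\min(dP,dP')\ge1/8$. Each coordinate contributes at least $k^{-1}(t^2/4)/8$ to the Bayes risk, which is therefore at least $t^2/32$. This proves the lower bounds.

**Three lemmas.** For a compact convex set $K\subseteq\mathbb R^N$ put
$$G(K,\sigma)=\max_{k\le N}\min\{N\tau_k(K)^2,\ \sigma^2k\}.$$
Let $V(K)$ be the supremum of $\sum t_i^2$ over all boxes of $K$, including those with one side. The quantity $G$ does not increase under coordinate projections, and $G(K,\lambda\sigma)\le\lambda^2G(K,\sigma)$ for $\lambda\ge1$.

**Lemma 1** *Let $\sigma>0$. There is a measurable map $\hat\theta:\mathbb R^N\to K$ such that*
$$E|\hat\theta(\theta+\xi)-\theta|^2\le C\,G(K,\sigma)$$
*for all $\theta\in K$ and all $\xi$ with independent coordinates that are sub-Gaussian of level $\sigma$.*

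A *discrete model on $K$ of level $\sigma>0$* is a random pair $(\theta,Y)$ of the following kind. A random index with finitely many values determines $\theta\in K$. Given the index, $Y=\theta+\xi$, where the coordinates of $\xi$ are independent, are sub-Gaussian of level $\sigma$, and take countably many values. The model is *bounded* if $|\xi_i|\le\sigma$ for all $i$. Its leave-one-out risk is
$$W=\sum_{i=1}^NE\,\mathrm{Var}(\theta_i\,|\,Y_{-i}).$$

**Lemma 2** *Every discrete model satisfies $W\le C\big(G(K,\sigma)+\sum_{k\le N}\tau_k(K)^2\big)$.*

**Lemma 3** *Every bounded discrete model satisfies $W\le C\big(G(K,\sigma)+V(K)\log^*N\big)$.*

**The upper bounds.** Put $N=n+1$ and fix $\delta>0$. Round each response at random to one of its neighbors in $\delta\mathbb Z$, preserving its mean. The noise keeps its type and has level at most $\sigma+\delta$.

For $x\in\mathcal X^N$, consider the closed cubes of the grid $\delta\mathbb Z^N$ that meet $\{(f(x_i))_{i\le N}:f\in\mathcal F_0\}$. There are finitely many, because $\tau_1<\infty$. Let $K_x$ be their convex hull. The map $x\mapsto K_x$ is measurable and has countably many values.

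The set $K_x$ contains $(f(x_i))_{i\le N}$ for every $f\in\mathcal F$. By convexity of $\mathcal F$, each of its points is within $\delta$ of such a vector in every coordinate. A box of $K_x$ with sides $t_i$ therefore yields a box of $\mathcal F$ whose sides are the positive numbers among the $t_i-2\delta$. Hence
$$\tau_k(K_x)\le\tau_k+2\delta,\qquad V(K_x)^{1/2}\le(V_n+\tau_1^2)^{1/2}+2\delta\sqrt N.\tag{6}$$

Fix a value $K$ of $K_x$. Consider all rules $g=(g_1,\dots,g_N)$, where $g_i$ maps $(\delta\mathbb Z)^{N-1}$ into the range of the $i$th coordinate on $K$. They form a convex set that is compact in the product topology. For each $\theta\in K$ and each admissible law of the rounded responses, the risk $\sum_iE(g_i(Y_{-i})-\theta_i)^2$ is convex and continuous in $g$.

By the minimax theorem of Fan (1953), the smallest maximal risk is attained and equals the supremum of the Bayes risks over finitely supported priors. These Bayes risks are the numbers $W$. So there is a rule $g^K$ whose maximal risk obeys the bound of Lemma 2 at level $\sigma+\delta$. For bounded noise there is also one that obeys the bound of Lemma 3.

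To estimate $m(z)$, insert $z$ at position $i$ into $(X_1,\dots,X_n)$, call the result $x$, and apply $g_i^{K_x}$ to the rounded responses. Average over $i=1,\dots,N$ and over the rounding. By Jensen's inequality and exchangeability, (1) is at most
$$\frac1N\,E\sum_{i=1}^N\big(g_i^{K_{(X_1,\dots,X_N)}}(Y_{-i})-m(X_i)\big)^2,$$
where $Y$ now denotes the vector of $N$ rounded responses. Condition on $X_1,\dots,X_N$, apply (6), and let $\delta\to0$. Since $\tau_{n+1}\le\tau_n$, replacing $N$ by $n$ changes the bounds only by constant factors. This proves (3) and (4).

Finally, let $\sigma\ge\tau_1>0$; the case $\tau_1=0$ is trivial. If $k\le n$ and $\tau_k^2>\rho_n(\sigma)$, then $k\le n\rho_n(\sigma)/\sigma^2$. Hence
$$S_n\le n\rho_n(\sigma)(1+\tau_1^2/\sigma^2)\le2n\rho_n(\sigma),$$
and (5) follows. □

## 5 Proof of Theorem 2

We use the following standard fact. By Hoeffding's inequality and greedy selection,
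$$\{0,1\}^k\text{ contains at least }e^{k/8}\text{ points with pairwise Hamming distances at least }k/4.\tag{7}$$
Applying (7) to the vertices of a box with sides $2\epsilon$, under the uniform design, gives the lower bound.

For the upper bound we need the $L_4$ form of the theorem of Mendelson and Vershynin (2003). Its proof is in the appendix.

**Lemma 4** *Let $\nu$ be a probability measure and $0<\eta\le b$. If $f_1,\dots,f_M\in\mathcal F$ and the functions $T_bf_a$ have pairwise $L_4(\nu)$ distances at least $\eta$, then $\log M\le C\,d(c\eta)\log(2b/\eta)$.*

Lemma 4 controls the bounded parts of the functions. The difficulty lies in their rare large values. We will recover these from approximations to averages of independent copies, and convexity places the averages in $\mathcal F$. Many copies share the cost of each approximation. The decoding by medians is borrowed from the count sketch of Charikar, Chen and Farach-Colton (2004).

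*Step 1: change of density.* By scaling we may assume $\epsilon=1/2$. Let $f_1,\dots,f_M$, with $M\ge2$, be as in the definition of $D(\epsilon)$. Let $\theta$ be uniformly distributed on these functions, and put
$$\bar f=E\theta,\qquad w(x)=1+\mathrm{Var}\,\theta(x).$$
Then $\int w\,d\mu\le2$. As in Maurey (1974), we change the density: replace $\mu$ by $d\nu=w\,d\mu/\int w\,d\mu$, and replace each $f\in\mathcal F$ by $(f-\bar f)/\sqrt w$. The class remains convex, and $d$ does not increase because $w\ge1$. We now have
$$E\theta(x)=0,\quad E\theta(x)^2\le1\quad\text{for all }x,\qquad\|f_a-f_{a'}\|^2_{L_2(\nu)}\ge\tfrac18\quad(a\ne a').\tag{8}$$

Set $\eta=1/30$ and $d=d(c\eta)$, with $c\le1$ from Lemma 4. By (8), $d\ge1$, and we may assume $d<\infty$. For each $b\ge1$, a maximal $\eta$-separated set provides a map $f\mapsto[f]_b$ on $\mathcal F$ such that
$$\|[f]_b-T_bf\|_{L_4(\nu)}\le\eta,\qquad\log|\{[f]_b:f\in\mathcal F\}|\le Cd\log(2b).\tag{9}$$
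Below, $\|\cdot\|_p$ is the norm of $L_p(P\otimes\nu)$.

*Step 2: messages with little information.* Let $j\ge2$ be an integer and $b=(2j)^4$. Take independent copies $\theta^\alpha$ of $\theta$, indexed by $\alpha\in(\mathbb Z/j\mathbb Z)^5$, with $\theta^0=\theta$. For each of the $5j^4$ lines $\lambda$ parallel to a coordinate axis let
$$A_\lambda=\frac1j\sum_{\alpha\in\lambda}\theta^\alpha\in\mathcal F.$$
Define the message $U_j=([A_\lambda]_b)_\lambda$.

Independence of the copies gives $\sum_\alpha I(\theta^\alpha;U_j)\le H(U_j)$. The $j^5$ summands are equal, because translations of the index set only permute the lines. By (9),
$$I(\theta;U_j)\le Cd\,\frac{\log j}{j}.\tag{10}$$

*Step 3: recovery of large values.* For the five lines through $0$ write $jA_\lambda=\theta+N_\lambda$. At each $x$ the five variables $N_\lambda(x)$ are independent, and their second moments are at most $j$ by (8). Let $N_*$ be their median. If $|N_*(x)|>y\sqrt j$, then at least three of them exceed $y\sqrt j$ in absolute value. This has probability at most $10y^{-6}$, so $\|N_*\|_4\le C\sqrt j$.

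Let $Z_j$ be the pointwise median of the five functions $j[A_\lambda]_b$. It is determined by $U_j$. The median of the functions $jT_bA_\lambda$ equals $T_{jb}(\theta+N_*)$. Therefore
$$|Z_j-T_{jb}\theta|\le\Delta_j:=|N_*|+j\max_{\lambda\ni0}\big|[A_\lambda]_b-T_bA_\lambda\big|,\qquad\|\Delta_j\|_4\le Cj.$$

The function $\psi_j=T_{(2j)^4}-T_{j^4}$ is 1-Lipschitz, vanishes on $[-j^4,j^4]$, and satisfies $\psi_j\circ T_{jb}=\psi_j$. Hence
$$|\psi_j(Z_j)-\psi_j(\theta)|\le\Delta_j\,1\{|\theta|+\Delta_j>j^4\}.$$
By Chebyshev's inequality the set on the right has $P\otimes\nu$ measure at most $Cj^{-6}$. Hölder's inequality yields
$$\|\psi_j(Z_j)-\psi_j(\theta)\|_2\le Cj\cdot j^{-3/2}=Cj^{-1/2}.\tag{11}$$

*Step 4: conclusion.* Choose a universal $j_0$ such that the bounds (11) for $j=j_0,2j_0,4j_0,\dots$ sum to at most $\eta$. Along this sequence, $\theta=T_{j_0^4}\theta+\sum_j\psi_j(\theta)$. Keep finitely many terms, so that the remainder has norm $\|\cdot\|_2$ at most $\eta$. Then
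$$\tilde\theta=[\theta]_{j_0^4}+\sum_j\psi_j(Z_j)$$
satisfies $\|\tilde\theta-\theta\|_2\le3\eta=1/10$.

Use independent auxiliary copies for different $j$, and let $U$ consist of $[\theta]_{j_0^4}$ and the messages $U_j$. These are conditionally independent given $\theta$, so their mutual informations with $\theta$ are subadditive. By (9) and (10), $I(\theta;U)\le Cd$.

By (8) and Markov's inequality, the $f_a$ nearest to $\tilde\theta$ differs from $\theta$ with probability at most $32/100$. Fano's inequality gives $\frac12\log M\le Cd+\log2$. Since $d\ge1$, the assertion follows. □

## 6 Proof of Lemma 1

We combine Theorem 2 with the classical argument of Le Cam (1973) and Birgé (1983). Write $G=G(K,\sigma)$. If $N\tau_1(K)^2\le\sigma^2$, the squared diameter of $K$ is at most $G$, and a constant estimate suffices. Otherwise $G\ge\sigma^2$.

Put $r=A\sqrt G$ with a large universal $A$. Let $k=d(cr/\sqrt N)$, where $d$ refers to $K$ and $c$ is the constant of Theorem 2. If $k\ge1$, then $N\tau_k(K)^2\ge c^2A^2G>G$. Hence $\sigma^2k\le G$.

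Apply Theorem 2 with the uniform measure on the coordinates. For every $r'\ge r$, an $r'$-separated subset of $K$ in a Euclidean ball of radius $2r'$ has at most $e^{\Lambda}$ elements, where $\Lambda=CG/\sigma^2$ and $C$ does not depend on $A$. Let $\mathcal N$ be a maximal $r$-separated subset of $K$. Covering repeatedly by balls of half the radius shows that a ball of radius $2^jr$, $j\ge1$, contains at most $e^{j\Lambda}$ points of $\mathcal N$.

Let $\hat\theta$ be a point of $\mathcal N$ nearest to $\theta+\xi$, with ties broken in a fixed order. Fix $\theta_0\in\mathcal N$ with $|\theta-\theta_0|\le r$. If $|u-\theta_0|\ge4r$ and $\hat\theta=u$, then
$$2\langle\xi,u-\theta_0\rangle\ge|u-\theta|^2-|\theta_0-\theta|^2\ge\tfrac12|u-\theta_0|^2.$$
For fixed $u$ this has probability at most $\exp(-|u-\theta_0|^2/(32\sigma^2))$. Thus for $j\ge2$,
$$P\big[2^jr<|\hat\theta-\theta_0|\le2^{j+1}r\big]\le\exp\Big((j+1)\Lambda-\frac{4^jA^2G}{32\sigma^2}\Big)\le e^{-4^j}$$
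if $A$ is large enough. Summation gives $E|\hat\theta-\theta|^2\le Cr^2$. □

## 7 Proof of Lemma 2

Steps 1 to 3 are also used for Lemma 3. Throughout, $G=G(K,\sigma)$, and $\tau_k$ and $d$ refer to $K$.

*Step 1: an edge inequality.* Let $I$ be a finite set with weights $w_i\ge0$. For $p:\{0,1\}^I\to[0,\infty)$ put
$$\mathcal E(p)=\sum_{i\in I}w_i\sum_{\{u,u'\}}\min\{p(u),p(u')\},$$
where the inner sum runs over the pairs that differ exactly in coordinate $i$. Let $w^*$ be the largest total weight of a set of coordinates on which the support of $p$ realizes all patterns. Then
$$\mathcal E(p)\le w^*\sum_up(u).\tag{12}$$
This is a weighted form of the inequality of Haussler, Littlestone and Warmuth (1994); see also Haussler (1995).

To prove (12), integrate over the level sets of $p$. This reduces the claim to the indicator of a set $A$, and we use induction on $|I|$. Let $A_0$ and $A_1$ be the two sections of $A$ along a coordinate $i$. Then
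$$\mathcal E(A)\le\mathcal E(A_0\cup A_1)+\mathcal E(A_0\cap A_1)+w_i|A_0\cap A_1|.$$
If $A_0\cap A_1$ realizes all patterns on a set, then $A$ does so on this set together with $i$. By induction the right side is at most $w^*|A_0\cup A_1|+w^*|A_0\cap A_1|=w^*|A|$.

*Step 2: localization.* We condition on a random part of the observations, as in correlation rounding (Raghavendra and Tan (2012)). Let $\pi$ be an independent uniform permutation of $\{1,\dots,N\}$ and put $J=\pi(N)$. For $0\le s<N$ let $\mathcal A_s$ be the $\sigma$-field generated by $\pi$ and $Y_{\pi(1)},\dots,Y_{\pi(s)}$. The numbers
$$r_s=E\,\mathrm{Var}(\theta_J|\mathcal A_s)$$
are nonincreasing, and $W=Nr_{N-1}$.

Apply Lemma 1 to the projection of $K$ onto $\{\pi(1),\dots,\pi(s),J\}$. Given this set, $J$ is uniform on it. Hence
$$E\,\mathrm{Var}(\theta_J|\mathcal A_s,Y_J)\le CG/(s+1).\tag{13}$$

Let $s^*$ maximize $(s+1)r_s$, and put $r=r_{s^*}$ and $s_0=\lfloor s^*/2\rfloor$. We may assume $r>0$. Define
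$$\bar\theta_i=E(\theta_i|\mathcal A_{s_0}),\qquad\zeta_i=\theta_i-\bar\theta_i,\qquad\zeta=\zeta_J.$$
Since $E\zeta^2=r_{s_0}$, the choice of $s^*$ gives
$$W\le(s^*+1)r,\qquad r\le E\zeta^2\le2r,\qquad|\zeta|\le\tau_1.\tag{14}$$

For $s_0\le s\le s^*$, let $(\zeta',Y')$ be a conditionally independent copy of $(\zeta,Y_J)$ given $\mathcal A_s$, and define the event
$$F_s=\{|\zeta'|\le|\zeta|,\ |\zeta-\zeta'|\ge|\zeta|/2\}.$$
We have $E(\zeta-\zeta')^2=2r_s\ge2r$. By symmetry,
$$r\le E[(\zeta-\zeta')^2;\,|\zeta'|\le|\zeta|]\le\tfrac14E\zeta^2+4E[\zeta^2;F_s].$$
Therefore
$$E[\zeta^2;F_s]\ge r/8.\tag{15}$$

*Step 3: cells and symbols.* The *level* $\ell(z)$ of a real $z\ne0$ is the integer with $2^{\ell-1}<|z|\le2^\ell$. Put $h_\ell=2^{\ell-4}$. The *cells of level* $\ell$ are the 64 open intervals $(ah_\ell,(a+1)h_\ell)$ with integer $-32\le a<32$. A point outside a cell lies on its side $0$ (left) or its side $1$ (right). Any two points of $[-2^{\ell+1},2^{\ell+1}]$ at distance at least $2h_\ell$ lie on opposite sides of some cell of level $\ell$.

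For $s_0\le s\le s'\le s^*$ let $B=\{\pi(s+1),\dots,\pi(s'),J\}$. Let $\mathcal G$ be generated by $\pi(1),\dots,\pi(s)$, the responses at these indices, and the set $B$. Given $\mathcal G$, the index $J$ is uniform on $B$ and independent of $(\theta,Y)$.

Suppose that each $i\in B$ produces a symbol $U_i$ from $\mathcal G$, $Y_i$ and its own independent randomization. For any two symbols $u_0,u_1$, concavity of the minimum gives
$$E\min_{e=0,1}P(U_J=u_e|\mathcal A_{s'})\le\frac1{|B|}E\sum_{i\in B}\sum_{v}\min_{e=0,1}P(U_i=u_e,\ U_{-i}=v\,|\,\mathcal G).\tag{16}$$

*Step 4: one cell.* Take $s=s_0$ and $s'=s^*$, so that $|B|\ge(s^*+1)/2$. For $i\in B$ set
$$Z_i=E(\theta_i|\mathcal G,Y_i)-\bar\theta_i.$$
Put $Z=Z_J$, and let $Z'$ be obtained in the same way from $Y'$. By (13),
$$E(Z-\zeta)^2\le CG/(s^*+1).\tag{17}$$

Fix a cell of length $h=h_\ell$. As in Bartlett and Long (1998), let $U_i\in\{0,1\}$ be the side on which $Z_i$ lies, and let $U_i=*$ if $Z_i$ lies in the cell.

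Condition on $\mathcal G$. For $I\subseteq B$ and $u\in\{0,1\}^I$, say that $\vartheta\in K$ *violates* $u$ at $i$ unless $\vartheta_i-\bar\theta_i$ lies on side $u_i$ of the open middle half of the cell. Let $\chi(u)$ be the least number of violations over $\vartheta\in K$. The function $\chi$ changes by at most one along an edge. For the observed pattern, with $I=\{i:U_i\ne*\}$,
$$\chi(U_I)\le|\{i\in B:|Z_i-\zeta_i|>h/4\}|.\tag{18}$$

Suppose that $\{\chi\le e\}$ realizes all patterns on $k\ge16e$ coordinates. Choose patterns as in (7), and for each of them a vector of $K$ with at most $e$ violations. Any two of these vectors lie on opposite sides of the middle half in at least $k/4-2e\ge k/8$ coordinates. Subtract $\bar\theta_i$ and the midpoint of the cell, and truncate at $h/4$. The resulting vectors have $L_4$ distances at least $h/4$ under the uniform measure on the $k$ coordinates. Lemma 4 gives $k\le Cd(ch)$. So in all cases $k\le C(d(ch)+e)$.

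Let $p_I(u)$ be the conditional probability that $U$ equals $u$ on $I$ and $*$ elsewhere. Every edge lies in one of the sets $\{e\le\chi\le e+1\}$, $e=0,1,\dots$. Apply (12) with unit weights to the restriction of $p_I$ to each of these sets. This gives
$$\mathcal E(p_I)\le C\sum_u\big(d(ch)+\chi(u)+1\big)\,p_I(u).$$

The probability that $Z$ and $Z'$ lie on opposite sides of the cell is
$$2E\big[P(U_J=0|\mathcal A_{s^*})\,P(U_J=1|\mathcal A_{s^*})\big],$$
which is at most twice the left side of (16). The right side of (16) equals $|B|^{-1}E\sum_I\mathcal E(p_I)$. By (18), the probability is thus at most
$$C\Big(\frac{d(ch_\ell)+1}{s^*+1}+P\big[|Z-\zeta|>h_\ell/4\big]\Big).\tag{19}$$

*Step 5: summation.* On $F_{s^*}\cap\{\ell(\zeta)=\ell\}$ we have $|\zeta-\zeta'|>4h_\ell$. So either one of $|Z-\zeta|$ and $|Z'-\zeta'|$ exceeds $h_\ell/4$, or $Z$ and $Z'$ lie on opposite sides of a cell of level $\ell$. The probability of this event therefore also obeys the bound (19).

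Multiply by $4^\ell$ and sum over all $\ell$ with $2^{\ell-1}<\tau_1$. Since $d(t)\ge k$ implies $\tau_k\ge t$, we have $\sum_\ell4^\ell d(ch_\ell)\le C\sum_{k\le N}\tau_k^2$. Hence
$$E[\zeta^2;F_{s^*}]\le\frac C{s^*+1}\sum_{k\le N}\tau_k^2+C\,E(Z-\zeta)^2.$$
The lemma follows from (14), (15) and (17). □

## 8 Proof of Lemma 3

We keep the notation of Steps 1 to 3 of Section 7. To obtain a single box that involves all levels, we let each coordinate select one level at random.

*Step 1: small values of $\zeta$.* Let $\gamma$ be independent and uniform on $[-202\sigma,202\sigma]$. Add independent copies of $\gamma$ to all responses and argue as for (13). This gives, for $s_0\le s\le s^*$, an $\mathcal A_s$-measurable function $g$ with
$$E(\zeta-g(Y_J+\gamma))^2\le CG/(s^*+1).$$

If $|Y_J-Y'|\le202\sigma$, the uniform laws of $Y_J+\gamma$ and $Y'+\gamma$ have common mass at least $1/2$. Moreover $(\zeta-a)^2+(\zeta'-a)^2\ge(\zeta-\zeta')^2/2$ for all real $a$. Averaging the risk of $g$ over the two copies gives
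$$E[(\zeta-\zeta')^2;\ |Y_J-Y'|\le202\sigma]\le CG/(s^*+1).$$

On $F_s\cap\{|\zeta|\le100\sigma\}$ we have $|Y_J-Y'|\le202\sigma$ and $\zeta^2\le4(\zeta-\zeta')^2$. By (14) and (15), either $W\le CG$ and we are done, or
$$E[\zeta^2;\ F_s,\ |\zeta|>100\sigma]\ge r/16\qquad(s_0\le s\le s^*).\tag{20}$$
Assume (20). We may also assume $Nr\ge\tau_1^2$, since otherwise $W\le\tau_1^2\le V(K)$.

*Step 2: choice of a block.* We look for a block of observations across which the conditional second moment of $\zeta$ does not grow too quickly. Define
$$\varphi(u)=2\log\max\{u,4\},\qquad\psi(u)=\min\Big\{1,\frac{(u-4)_+}{1000}\Big\},\qquad\Psi=\sum_{i\ge0}\psi\circ\varphi^{\circ i},$$
where $\varphi^{\circ i}$ is the $i$th iterate of $\varphi$. The function $\varphi$ is nondecreasing and $\frac12$-Lipschitz. Hence $\Psi$ is nondecreasing and $\frac1{500}$-Lipschitz, and $\Psi=\psi+\Psi\circ\varphi$.

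We have $\varphi(u)\le u-1$ for $u\ge4$, and $\varphi(\varphi(u))\le\log u$ for large $u$. Therefore
$$\kappa:=\lceil200(\Psi(\log N)+1)\rceil\le C\log^*N.$$

For $0\le j\le\kappa$ put
$$s_j=s_0+j\Big\lfloor\frac{s^*-s_0}{\kappa}\Big\rfloor,\qquad v_j=E(\zeta^2|\mathcal A_{s_j}),\qquad u_j=\log\frac{\zeta^2}{v_j}.$$
Let $Q$ be the probability measure with density $\zeta^2/E\zeta^2$. The $u_j$ are finite $Q$-a.s., and for $y\ge0$,
$$Q[u_j\le-y]\le e^{-y},\qquad Q[u_{j+1}-u_j\ge y]=\frac{E[v_{j+1};\,v_{j+1}\le e^{-y}v_j]}{E\zeta^2}\le e^{-y}.\tag{21}$$
Also $E_Qe^{u_0}\le\tau_1^2/E\zeta^2\le N$. Thus $E_Q(u_0-\log N)_+\le1$, and $E_Q\Psi(u_0)\le\Psi(\log N)+1$.

Consider the events $\Gamma_j=\{u_j\ge1004,\ u_{j+1}\le\varphi(u_j)\}$. The properties of $\Psi$ give
$$\Psi(u_{j+1})-\Psi(u_j)\le-1_{\Gamma_j}+(u_{j+1}-u_j)_+/500.$$
Take expectations, sum over $j<\kappa$ and use (21). We obtain
$$\sum_{j<\kappa}Q(\Gamma_j)\le\Psi(\log N)+1+\frac{\kappa}{500}<\frac\kappa{128}.$$
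Fix $j$ with $Q(\Gamma_j)\le1/128$, and put
$$F^*=\big(F_{s_{j+1}}\cap\{|\zeta|>100\sigma,\ u_j>-5\}\big)\setminus\Gamma_j.$$
By (14), (20) and (21),
$$Q(F^*)\ge\tfrac1{32}-\tfrac1{128}-e^{-5}\ge\tfrac1{64}.\tag{22}$$

*Step 3: the symbols.* Use (16) with $s=s_j$ and $s'=s_{j+1}$. Then $|B|\ge(s^*+1)/(2\kappa)$. For $i\in B$ now put $Z_i=Y_i-\bar\theta_i$, and let $Z=Z_J$ and $Z'=Y'-\bar\theta_J$. Define
$$q_{i,\ell}=\frac14\Big(1+\log^2\frac{4^\ell}{E(\zeta_i^2|\mathcal G)}\Big)^{-1},$$
with $q_{i,\ell}=0$ if the conditional expectation vanishes. Comparison with an integral gives $\sum_\ell q_{i,\ell}\le\frac14(1+\pi/\log4)<1$, where $\pi$ is here the number $3.14\ldots$.

Call $\ell$ *admissible* if $h_\ell\ge4\sigma$. Coordinate $i$ produces its symbol as follows.

1. With probability $1/2$ it selects the level $\ell(Z_i)$, provided $Z_i\ne0$. Otherwise it selects level $\ell$ with conditional probability $q_{i,\ell}$, and no level with the remaining probability.
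2. If an admissible level was selected, it selects one of the 64 cells $O$ of that level uniformly. If $Z_i$ lies on side $e$ of $O$, then $U_i=(O,e)$.
3. In all remaining cases $U_i=*$.

Fix the set $I$ of coordinates with $U_i\ne*$, and fix their cells $O_i$. Suppose that the side patterns of positive conditional probability realize all patterns on some $I'\subseteq I$. Write $h(O)$ for the length of a cell $O$. Since $|Z_i-\zeta_i|\le\sigma$, the set $K$ shatters $I'$ with gaps $h(O_i)-2\sigma\ge h(O_i)/2$. Hence $\sum_{i\in I'}h(O_i)^2\le4V(K)$.

Apply (12) with the weights $h(O_i)^2$, sum over all $I$ and $(O_i)$, and use (16). The result is
$$\sum_Oh(O)^2\,E\min_{e=0,1}P(U_J=(O,e)|\mathcal A_{s'})\le\frac{4V(K)}{|B|},\tag{23}$$
where $O$ runs over the cells of admissible level.

*Step 4: a lower bound for (23).* Let $O$ have admissible level $\ell$. Conditionally on $\mathcal A_{s'}$, let $p_\ell$ be the probability that $\ell(Z)=\ell$. Let $\beta_e$ be the probability that $Z$ lies on side $e$ of $O$, and let $\alpha_e$ be the probability that both happen. With $q_\ell=q_{J,\ell}$,
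$$P(U_J=(O,e)|\mathcal A_{s'})\ge(\alpha_e+q_\ell\beta_e)/128.$$
Since $\alpha_e\le p_\ell$ and $\beta_e\le1$, we have for $p_\ell>0$
$$\min\{\alpha_e,q_\ell\beta_{1-e}\}\ge\alpha_e\beta_{1-e}\min\{1,q_\ell/p_\ell\}.$$
Averaging over $e$ gives
$$\min_{e=0,1}P(U_J=(O,e)|\mathcal A_{s'})\ge\frac{\alpha_0\beta_1+\alpha_1\beta_0}{256}\,\min\Big\{1,\frac{q_\ell}{p_\ell}\Big\}.\tag{24}$$
Here $\alpha_0\beta_1+\alpha_1\beta_0$ is the conditional probability that $\ell(Z)=\ell$ and that $Z$ and $Z'$ lie on opposite sides of $O$.

Now suppose that $F^*$ occurs, and let $\ell=\ell(Z)$. Then
$$0.99|\zeta|\le|Z|\le1.01|\zeta|,\qquad|Z'|\le1.01|\zeta|,\qquad|Z-Z'|\ge0.48|\zeta|.$$
Thus $\ell$ is admissible, and $Z$ and $Z'$ lie on opposite sides of some cell of level $\ell$. Moreover $|\log(4^\ell/\zeta^2)|\le2$, so $q_\ell\ge c/(1+u_j^2)$.

For any admissible $\ell$, the event $\ell(Z)=\ell$ implies $|\zeta|\ge2^{\ell-2}$. Chebyshev's inequality gives $p_\ell\le16v_{j+1}4^{-\ell}$, and on $F^*$ this is at most $17e^{-u_{j+1}}$. There are two cases.

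- If $u_j<1004$, then $|u_j|$ is bounded, so $q_\ell\ge c\ge cp_\ell$.
- If $u_j\ge1004$, then $\Gamma_j$ does not occur, so $e^{u_{j+1}}>u_j^2$. Again $q_\ell\ge cp_\ell$.

By (24), the left side of (23) is therefore at least $cE[\zeta^2;F^*]$. By (14) and (22) this is at least $cr$. We conclude that
$$W\le(s^*+1)r\le C\kappa V(K)\le C\,V(K)\log^*N.\qquad\square$$

## Appendix

## A A packing bound in $L_4$

We prove Lemma 4, following Mendelson and Vershynin (2003).

Let $M\ge2$ and $A=\{T_bf_a:a\le M\}$. Draw $q=\lceil1024(b/\eta)^8\log M\rceil$ independent points from $\nu$. By Hoeffding's inequality and a union bound, there is a realization for which the sample average of $|f-g|^4$ is at least $\eta^4/2$ for all distinct $f,g\in A$. Fix such a sample, and put $u=c\eta$ with a small universal $c$.

Let $A'\subseteq A$ have at least two elements, and let $f,g$ be independent and uniform on $A'$. They differ with probability at least $1/2$, so some sample point $x$ satisfies $E|f(x)-g(x)|^4\ge\eta^4/4$. Choose $a_0\in u\mathbb Z$ such that $[a_0,a_0+u)$ contains a median of $f(x)$. Consider the two sequences
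$$P[f(x)>a_0+ju]\quad(j\ge1),\qquad P[f(x)<a_0-ju]\quad(j\ge0).$$
All their terms are at most $1/2$. If every term were at most half its predecessor, then $E|f(x)-a_0|^4\le Cu^4$, which is impossible for small $c$. So some term $\beta\le1/2$ is followed by a term larger than $\beta/2$.

Since $\sqrt{1-\beta}+\sqrt{\beta/2}\ge1$, there is an $a\in u\mathbb Z$ for which the sets
$$A_-=\{f\in A':f(x)\le a\},\qquad A_+=\{f\in A':f(x)\ge a+u\}$$
are nonempty and satisfy $|A_-|^{1/2}+|A_+|^{1/2}\ge|A'|^{1/2}$.

A *configuration* is a set of sample points together with a level in $u\mathbb Z$ for each of them. Let $s(A')$ be the number of configurations that $A'$ shatters with gaps $u$, the empty one included. A configuration shattered by both $A_-$ and $A_+$ cannot involve $x$. Adding $(x,a)$ to it gives a configuration that is shattered by $A'$ but by neither $A_-$ nor $A_+$. Hence $s(A')\ge s(A_-)+s(A_+)$, and by induction $s(A)\ge\sqrt M$.

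A configuration shattered by $A$ is also shattered by $\mathcal F$. It therefore has at most $d=d(u)$ points, and $d\ge1$ because $s(A)>1$. Each point has at most $2b/u$ possible levels. If $d\ge q$, the assertion is clear. Otherwise
$$\sqrt M\le\sum_{i\le d}\binom qi\Big(\frac{2b}u\Big)^i\le\Big(\frac{2ebq}{ud}\Big)^d.$$
Thus $y=(\log M)/d$ satisfies $y\le2\log\big(C(b/\eta)^9y\big)$, which implies $y\le C\log(2b/\eta)$. □
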